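\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\Gen}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The worst-case generalization gap of quantum circuit\\ Born machines under local Pauli noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardware noise limits how much a quantum circuit Born machine can overfit. Ngo et al.\ bounded this effect for the maximum mean discrepancy, assuming that every circuit in the model scrambles its errors into white noise. We remove that assumption and determine the worst case. Let $\lambda$ be the polarization that one idle qubit retains under the noise of the circuit, and let $\widehat\phi$ be the Fourier spectrum of the kernel. For Gaussian kernels on $n$ bits with squared bandwidth at least $\sqrt n$, the largest expected generalization gap from $m$ samples is $m^{-1/2}\sum_{A\ne\varnothing}\widehat\phi(A)\lambda^{|A|}$, up to absolute constants and at every noise level. For the usual bandwidths the gap therefore contracts by the polarization of one qubit, which can be exponentially larger than the circuit fidelity. We also give explicit bounds for all translation-invariant kernels. When the white-noise assumption does hold, we reduce the dependence on the collision constant $C$ from $\sqrt{C-1}$ to the optimal $\sqrt{\ln C}$. The main tool is a nearly sharp bound on the production of R\'enyi entropy by local Pauli noise.
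\end{abstract}

\section{Introduction}

A quantum circuit Born machine (QCBM) represents a distribution on $n$-bit strings by the measurement statistics of a parameterized circuit. The device supplies samples and no probabilities, so it is usually fitted by minimizing the maximum mean discrepancy (MMD) to a training set~\cite{gretton,liu}. For a Gaussian kernel this loss is a weighted comparison of parity moments. Squared bandwidths of order $n$ put the weight on low-order moments and are the standard choice at scale~\cite{rudolph,crognaletti}.

A small training loss is informative only if it predicts the loss on the unknown target. Generalization of QCBMs has been studied through excess-risk bounds~\cite{du} and benchmarks~\cite{raj}. Ngo, Nguyen, Seo, Xing and Thai~\cite{ngo} brought hardware noise into the analysis. Their main theorem says that local Pauli noise multiplies the bound on the generalization gap by a factor $1-\gamma$, roughly the probability that no error occurs anywhere in the circuit. It assumes that, for every parameter value, the noisy output is close to a mixture of the ideal output and the uniform distribution. Such an approximation is known for random circuits~\cite{dalzell}, but it can be poor for variational ones~\cite{foldager}, and the authors list it as a limitation. They prove no lower bound.

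Without such an assumption one has to follow a quantity that gates cannot restore, such as entropy~\cite{aharonov,depalma}. King's hypercontractive inequality~\cite{kinghc} controls the polarization that a noisy circuit can keep, up to a constant factor. That factor is raised to the order of the moments seen by the kernel, and it hides the effect of weak noise entirely. On the classical cube, the nonlinear log-Sobolev inequalities of Polyanskiy and Samorodnitsky~\cite{ps} avoid such losses at every R\'enyi order. For qubits, Beigi~\cite{beigi} proved the inequality of order two and asked about the other orders. Beigi and Mehrabi~\cite{bm} recently obtained Mrs.\ Gerber's lemma for depolarizing channels, which concerns order one. The MMD requires the orders in between.

Two questions thus remain. (i) By how much does local noise contract the gap when nothing is assumed about the gates? (ii) When the white-noise assumption holds, is the known bound of the right order? We answer both for the Gaussian kernels used at scale.

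\begin{itemize}
\item \textbf{The gap without scrambling.} For Gaussian mixtures with squared bandwidths at least $\sqrt n$, we prove upper and lower bounds that agree up to an absolute constant (Theorem~\ref{thm:main}). Explicit upper bounds cover all other bandwidths and all translation-invariant kernels (Theorem~\ref{thm:explicit}).
\item \textbf{The gap with scrambling.} Under the hypotheses of~\cite{ngo} we halve the main term and make its dependence on the collision constant logarithmic. For squared bandwidths of order $n$ the new term has the optimal order (Theorem~\ref{thm:white}).
\item \textbf{Fourier weight of noisy circuits.} No choice of gates keeps much more Fourier weight than leaving the qubits idle (Theorem~\ref{thm:weight}). This follows from a nonlinear log-Sobolev inequality that is within a factor $3/4$ of optimal for all orders between one and two, and becomes exact near order one and at low entropy (Proposition~\ref{prop:lsi}).
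\end{itemize}

\section{Results}

\subsection{Preliminaries}

We use the learning model of~\cite{ngo}. Logarithms are natural. The letters $K,K_0,K_1,K_2$ and the constants implied by $O(\cdot)$ are absolute.

\paragraph{Kernels.}
Let $\kappa(x,y)=\phi(x\oplus y)\in[0,1]$ be a positive semidefinite kernel on $\{0,1\}^n$ with $\phi(0)=1$. For $A\subseteq[n]$ put $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$, and expand $\phi=\sum_A\widehat\phi(A)\chi_A$. The coefficients $\widehat\phi(A)$ are nonnegative and sum to one. A distribution $q$ has moments $\widehat q(A)=\E_q\chi_A$, and $\MMD^2(q,p)=\sum_A\widehat\phi(A)(\widehat q(A)-\widehat p(A))^2$. Our bounds involve the kernel through
\begin{equation}
\Lambda(x):=\sum_{A\ne\varnothing}\widehat\phi(A)\,x^{|A|},
\qquad
\iota:=\max_i\sum_{A\ni i}\widehat\phi(A).
\end{equation}
The Gaussian kernel $\phi(x)=e^{-|x|/(2\tau^2)}$, with $|x|$ the Hamming weight, has
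\begin{equation}
\widehat\phi(A)=\frac{r^{|A|}}{(1+r)^n},\qquad
r=\tanh\frac1{4\tau^2},\qquad
\Lambda(x)=\Lambda_r(x):=\frac{(1+rx)^n-1}{(1+r)^n}.
\label{eq:gauss}
\end{equation}
A \emph{Gaussian mixture} is a finite convex combination of such kernels, with weights $\omega_j$ and parameters $r_j$. For a mixture and $0\le x\le1$ we also set
\[
\Lambda^+(x):=\sum_j\omega_j\frac{x}{x_j}\Lambda_{r_j}(x_j),\qquad x_j=\max\{x,r_j\}.
\]
Then $\Lambda^+(x)=\Lambda(x)$ for $x\ge\max_jr_j$. Also $\Lambda^+(x)\le x\Lambda(1)$, because $\Lambda_r(x)/x$ is nondecreasing.

\paragraph{The generalization gap.}
A noisy Born machine prepares a state $\rho_\theta$ and samples from $q_\theta(x)=\langle x|\rho_\theta|x\rangle$. A possibly randomized algorithm chooses $\hat\theta$ from $m\ge2$ independent samples of a target $p$. The risk is $R(\theta)=\MMD^2(q_\theta,p)$. Its estimate $\widehat R$ is the usual two-sample U-statistic~\cite{gretton}, computed from the training set and $N\ge2$ fresh samples of the trained model. Write $P_m$ and $P$ for averages over the training set and over $p$. The witness of $q$ is
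\[
h_q(x)=\E_{y\sim q}\kappa(x,y)=\sum_A\widehat\phi(A)\widehat q(A)\chi_A(x).
\]
The target--target and model--model parts of $\widehat R$ are unbiased, so the expected gap is~\cite[Lemma~1]{ngo}
\begin{equation}
\Delta(m):=\E\bigl[R(\hat\theta)-\widehat R(\hat\theta)\bigr]=2\,\E\,(P_m-P)h_{q_{\hat\theta}}.
\label{eq:gap}
\end{equation}

\paragraph{The white-noise bound.}
Let $q^0_\theta$ be the noiseless output and $\unif$ the uniform distribution. The hypotheses of~\cite[Theorem~2]{ngo} give, for all $\theta$,
\begin{equation}
\MMD\bigl(q_\theta,(1-\gamma)q^0_\theta+\gamma\,\unif\bigr)\le\varepsilon_{\rm Pauli},
\qquad 2^n\sum_xq_\theta^0(x)^2\le C.
\label{eq:scr}
\end{equation}
For $L$ noise locations of rate $\epsilon$, the values used there are $1-\gamma=e^{-L\epsilon}$ and $\varepsilon_{\rm Pauli}=c_{\rm scr}(1-\gamma)\epsilon\sqrt{L/2}$, with a constant $c_{\rm scr}$. The conclusion is
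\begin{equation}
|\Delta(m)|\le\frac{4(1-\gamma)\Lambda_C+2\varepsilon_{\rm Pauli}}{\sqrt m},
\qquad
\Lambda_C:=\min\Bigl\{\Bigl((C-1)\sum_{A\ne\varnothing}\widehat\phi(A)^2\Bigr)^{1/2},\ \Lambda(1)\Bigr\}.
\label{eq:old}
\end{equation}

\paragraph{Local Pauli noise.}
A one-qubit Pauli generator is a map $\mathcal L(\rho)=\sum_{Q\in\{X,Y,Z\}}c_Q(\rho-Q\rho Q)$ with $c_Q\ge0$. Its \emph{rate} is its smallest eigenvalue on traceless matrices, which is twice the sum of the two smallest $c_Q$. The depolarizing generator has all $c_Q=1/4$ and rate one. A \emph{noise layer} of duration $t$ is a channel $e^{-t\Gen}$ with $\Gen=\sum_{i=1}^n\mathcal L_i$, where $\mathcal L_i$ acts on qubit $i$ and has rate at least one.

\begin{definition}[Retention]
A circuit has retention $\lambda\in(0,1]$ if its output state can be written as
\[
\Phi_d\circ e^{-t_d\Gen_d}\circ\Phi_{d-1}\circ\dots\circ e^{-t_1\Gen_1}\circ\Phi_0(\rho_0),
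\qquad t_1+\dots+t_d=\ln(1/\lambda),
\]
with noise layers $e^{-t_j\Gen_j}$, arbitrary unital channels $\Phi_j$ on the $n$ qubits, and any state $\rho_0$. A Born machine has retention $\lambda$ if each of its circuits does.
\end{definition}

In the gate-noise model of~\cite{ngo}, a Pauli channel acts on both outputs of every two-qubit gate. Cut the gate sequence into $d$ consecutive blocks, in each of which every qubit meets a two-qubit gate. The last noise channel on each qubit can be postponed to the end of its block, with any later one-qubit gates passed to the next block. Everything else is unital. A Pauli channel whose four probabilities are at least $\epsilon_0<1/4$ is another Pauli channel followed by depolarizing noise with $e^{-t}=1-4\epsilon_0$. Hence $\lambda=(1-4\epsilon_0)^d$ is admissible, and depolarizing errors of probability $\epsilon$ give $\lambda=(1-4\epsilon/3)^d$. For anisotropic channels that come from Pauli generators, one can take $e^{-t}$ to be the largest eigenvalue of any of them on traceless matrices.

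\subsection{The polarization of one qubit sets the gap}

Let $\Delta^\star_\lambda(m)$ be the supremum of $|\Delta(m)|$ over all targets, all Born machines with retention $\lambda$, and all learning algorithms. Our main result determines this quantity.

\begin{theorem}[Worst-case gap under local Pauli noise]
\label{thm:main}
Let $\kappa$ be a Gaussian mixture whose smallest bandwidth $\tau$ satisfies $\tau^2\ge\sqrt n$. For all $m\ge2$ and $0<\lambda\le1$,
\begin{equation}
\frac1{\sqrt2}\,\frac{\Lambda(\lambda)}{\sqrt m}\ \le\ \Delta^\star_\lambda(m)\ \le\ \Bigl(2+\frac{K\sqrt n}{\tau^2}\Bigr)\frac{\Lambda(\lambda)}{\sqrt m}.
\end{equation}
The lower bound holds for every translation-invariant kernel.
\end{theorem}

The upper bound uses neither condition in~\eqref{eq:scr}. It does not depend on the gates, their connectivity or the number of parameters. In the worst case, noise discounts a moment of order $k$ by $\lambda^k$. For one Gaussian with $\tau^2=n$, for example, $\Lambda(\lambda)\to e^{-1/4}(e^{\lambda/4}-1)$ as $n\to\infty$, and the gap has order $\lambda/\sqrt m$ uniformly in $n$.

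The lower bound needs no special circuits. It is realized inside every ansatz with $d$ layers of CZ or CNOT gates on perfect matchings, free one-qubit gates before and after each layer, and depolarizing errors of probability $\epsilon<3/4$. Such an ansatz has $1-\gamma=e^{-nd\epsilon}$, whereas $\lambda=(1-4\epsilon/3)^d$. Fix $d$ and $\epsilon>0$, take $\tau^2=n$, and let $n$ grow. Comparison with~\eqref{eq:old} shows that the scrambling condition, with this $\gamma$, can hold only if $c_{\rm scr}$ is exponentially large in $n$. The hypothesis that we remove therefore fails for a standard family of models.

The next theorem has explicit constants and no restriction on the bandwidth. Put
\begin{equation}
\nu:=\min\bigl\{\sqrt{2\ln2}\,\lambda,\ \lambda^{\vartheta}\bigr\},
\qquad
\vartheta:=\max\Bigl\{\frac34,\ 1-\frac{3}{4\artanh^2\lambda}\Bigr\},
\label{eq:nu}
\end{equation}
with $\vartheta=1$ when $\lambda=1$. Thus $\lambda\le\nu\le1.18\lambda$, and $\ln\nu/\ln\lambda\to1$ as $\lambda\to1$.

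\begin{theorem}[Explicit bounds for all kernels]
\label{thm:explicit}
For every Gaussian mixture,
\begin{equation}
\Delta^\star_\lambda(m)\le\frac{2\Lambda^+(\nu)}{\sqrt m}\le\frac{2\nu\Lambda(1)}{\sqrt m}.
\end{equation}
For every translation-invariant kernel, $\Delta^\star_\lambda(m)\le2\lambda\sqrt{(2\ln2)\,n\iota\,\Lambda(1)/m}$.
\end{theorem}

Consider one Gaussian of fixed bandwidth, and $r\le\lambda<1$. Then $\sqrt m\,\Delta^\star_\lambda(m)$ decays exponentially in $n$, at a rate between $\ln\frac{1+r}{1+r\nu}$ and $\ln\frac{1+r}{1+r\lambda}$. At weak noise both rates are $(1+o(1))\frac r{1+r}\ln\frac1\lambda$. The contraction is therefore exponential in the mean number $nr/(1+r)$ of bits that the kernel examines at once.

\begin{corollary}[A single training run]
\label{cor:hp}
Write any upper bound of Theorem~\ref{thm:main} or~\ref{thm:explicit} as $2B/\sqrt m$. Under the same hypotheses, with probability at least $1-\beta$,
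\[
|R(\hat\theta)-\widehat R(\hat\theta)|\le\frac{2B}{\sqrt m}\Bigl(1+\sqrt{2\ln(2/\beta)}\Bigr)
+\sqrt{\frac{\ln(8/\beta)}{2\lfloor m/2\rfloor}}+\sqrt{\frac{8\ln(8/\beta)}N}.
\]
\end{corollary}

The last two terms are the estimation errors that also appear in~\cite[Corollary~1]{ngo}.

\subsection{Under white noise the collision constant enters logarithmically}

For families that do scramble their errors, the bound~\eqref{eq:old} can be improved under unchanged hypotheses.

\begin{theorem}[Generalization under scrambled noise]
\label{thm:white}
Assume~\eqref{eq:scr} with $1\le C\le2^n$. For every translation-invariant kernel,
\begin{equation}
|\Delta(m)|\le\frac{2(1-\gamma)B_C+2\varepsilon_{\rm Pauli}}{\sqrt m},
\qquad
B_C=\min\bigl\{\Lambda_C,\ \sqrt{2\iota\,\Lambda(1)\ln C}\bigr\}.
\end{equation}
For a Gaussian mixture, $B_C$ may also be replaced by $\Lambda^+\bigl(\min\{1,\sqrt{2(\ln C)/n}\}\bigr)$. Conversely, under exact white noise ($\varepsilon_{\rm Pauli}=0$) there are a family satisfying~\eqref{eq:scr}, a target and an algorithm with
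\[
\Delta(m)\ge(1-\gamma)\,\Lambda\bigl(\sqrt{(\ln C)/n}\bigr)\big/\sqrt{2m}.
\]
\end{theorem}

For a Gaussian with $\tau^2=\Theta(n)$, equation~\eqref{eq:gauss} gives $\iota=\Theta(1/n)$ and $\Lambda(x)=\Theta(x)$ on $[0,1]$. The optimal main term is then of order $(1-\gamma)\sqrt{\ln C/(nm)}$. In comparison, $\Lambda_C$ has order $\min\{1,\sqrt{(C-1)/n}\}$. It gains nothing from anticoncentration once $C$ reaches $n$, while $B_C$ tends to zero for all $C=2^{o(n)}$. The mechanism is that of the level-$k$ inequalities for Boolean functions~\cite{odonnell}.

\subsection{Idle qubits keep almost the largest Fourier weight}

Theorems~\ref{thm:main} and~\ref{thm:explicit} rest on a statement about noisy circuits that does not mention learning. Define
\[
W_q(w):=\sum_{A\subseteq[n]}w^{|A|}\,\widehat q(A)^2 .
\]
Qubits that start in $|0\rangle$ and idle under depolarizing noise have $W_q(w)=(1+w\lambda^2)^n$.

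\begin{theorem}[Fourier weight of a noisy circuit]
\label{thm:weight}
Let $q$ be the output distribution of a circuit with retention $\lambda$, and let $\nu$ be as in~\eqref{eq:nu}. For $0<w\le1$,
\begin{equation}
W_q(w)\le\Bigl(1+w\min\bigl\{\nu,\ e^{K_1w}\lambda\bigr\}^2\Bigr)^n .
\end{equation}
\end{theorem}

No such bound holds moment by moment, since a circuit can move the polarization of many qubits onto one. The branch $\sqrt{2\ln2}\,\lambda$ is a short consequence of King's theorem~\cite{kinghc}. The branches $\lambda^\vartheta$ and $e^{K_1w}\lambda$ need the entropy inequality described in Methods, and the last of them gives the absolute constant in Theorem~\ref{thm:main}.

\section{Discussion}

Local Pauli noise regularizes a Born machine whether or not the circuit scrambles it. For the kernels used at scale, the amount that can be guaranteed is set by the polarization $\lambda$ of one qubit. This matters for schemes that tune the residual noise, such as the one in~\cite{ngo}. If only a bounded number of errors, spread evenly over the qubits, is expected in the whole circuit, then $\gamma$ can be close to one while $\lambda$ tends to one as $n$ grows. The worst-case gap then has the same order as without noise. A larger benefit has to come from properties of the target, the ansatz or the optimizer.

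Our results have three limitations. First, they are worst-case statements, and the constant $K$ has not been optimized. For small $n$, Theorem~\ref{thm:explicit} is the usable bound. Second, for $\tau^2\ll\sqrt n$ the upper and lower bounds can differ by more than a constant. We do not know whether Theorem~\ref{thm:weight} holds with $\lambda$ in place of the minimum. It would if Proposition~\ref{prop:lsi} held with factor one. Third, the retention is set by the quietest qubit of each layer, and non-unital operations such as resets are excluded.

\section{Methods}

We state the ingredients and indicate how they combine. Complete proofs are in the Supplementary Notes.

\subsection{From Fourier weight to the gap}

Say that a set $\mathcal Q$ of distributions has \emph{complexity at most $B$} if $|h_q-\widehat\phi(\varnothing)|\le B$ pointwise for all $q\in\mathcal Q$, and $\E\sup_{q\in\mathcal Q}|(P_m-P)h_q|\le B/\sqrt m$ for every target. By~\eqref{eq:gap}, a Born machine with outputs in $\mathcal Q$ then has $|\Delta(m)|\le2B/\sqrt m$. Witnesses are linear in the kernel, so bounds for the components of a mixture may be averaged. We write $D$ for relative entropy and $S$ for von Neumann entropy.

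\begin{lemma}[Complexity bounds]
\label{lem:complexity}
Each of the following values of $B$ bounds the complexity of $\mathcal Q$.
\begin{enumerate}
\item[(a)] $B^2=\bigl(\sup_q\sum_Aa_A\widehat q(A)^2\bigr)\bigl(\sum_A\widehat\phi(A)^2/a_A\bigr)$, for any $a_A>0$. The sums run over $A\neq\varnothing$ with $\widehat\phi(A)>0$.
\item[(b)] $B^2=2\iota\,\Lambda(1)\sup_qD(q\|\unif)$.
\item[(c)] $B=\Lambda^+(x)$, if the kernel is a Gaussian mixture, $0\le x\le1$, and $W_q(w)\le(1+wx^2)^n$ for all $q\in\mathcal Q$ and $0<w\le1$.
\end{enumerate}
\end{lemma}

Gates change $W_q$, so we pass to Schatten norms $\norm\rho_\alpha=(\Tr\rho^\alpha)^{1/\alpha}$, which unital channels cannot increase. Distributions are viewed as diagonal states. For $u\ge0$ let
\[
\pi_u=\frac{(e^u,e^{-u})}{2\cosh u},\qquad H(u)=\ln(2\cosh u)-u\tanh u
\]
be the law of a bit with polarization $\tanh u$ and its entropy. We set $\pi_\infty=(1,0)$.

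\begin{lemma}[Norms control Fourier weight]
\label{lem:norms}
Let $0<w\le1$ and $x=\tanh v\in(0,1]$. If $\norm q_\alpha\le\norm{\pi_v}_\alpha^n$ for all $1\le\alpha\le1+w$, then $W_q(w)\le(1+wx^2)^n$.
\end{lemma}

\textit{Proof sketch.} There is an order $\alpha$ at which $\pi_v$ is extremal for the one-bit noise operator from $L^\alpha$ to $L^2$, and that inequality tensorizes.

\subsection{Production of R\'enyi entropy}

Fix the generator $\Gen$ of a noise layer. For a positive definite state $\sigma$ and $1/2\le s<1$, put
\begin{equation}
\En_s(\sigma)=\frac{2\Tr[\sigma^{1-s}\Gen(\sigma^s)]}{s(1-s)},
\qquad
\ell_s(u)=\frac{2\sinh(su)\sinh((1-s)u)}{s(1-s)\cosh u},
\end{equation}
and let $\ell_1(u)=2u\tanh u$. Under depolarizing noise, the product state $\pi_u^{\otimes n}$ has $S=nH(u)$ and $\En_s=n\ell_s(u)$.

\begin{proposition}[Nearly sharp nonlinear log-Sobolev inequality]
\label{prop:lsi}
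If $u>0$, $1/2\le s<1$ and $S(\sigma)\le nH(u)$, then
\begin{equation}
\En_s(\sigma)\ge n\,\ell_s(u)\,\max\Bigl\{1-\frac{u^2}{12},\ \ 1-\frac3{4u^2},\ \ 1-K_0(1-s)u\Bigr\}.
\label{eq:lsi}
\end{equation}
The maximum is always at least $3/4$.
\end{proposition}

The first branch is Beigi's inequality combined with the Stroock--Varopoulos comparison, as in~\cite{beigi}. For depolarizing noise the limit $s\to1$ is the differential form of Mrs.\ Gerber's lemma, for which we refer to~\cite{bm}. The new content is the second branch and the error term $O((1-s)u)$ in the third.

Both come from inequalities for two states. Let $\sigma$ have eigenvalues $\sigma_j>0$, let $V$ be Hermitian with entries $V_{jk}$ in an eigenbasis of $\sigma$, and let $f$ be convex on $(0,\infty)$ with $f(1)=0$. Define
\begin{equation}
I_f(\sigma,V):=\sum_{j,k}|V_{jk}|^2\sigma_jf(\sigma_k/\sigma_j)
=\sum_{j,k}|V_{jk}|^2\,\frac{\sigma_j+\sigma_k}2\,f^\circ(U_{jk}),
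\label{eq:If}
\end{equation}
where
\[
U_{jk}=\tfrac12\bigl|\ln(\sigma_j/\sigma_k)\bigr|,
\qquad
f^\circ(U)=\frac{e^Uf(e^{-2U})+e^{-U}f(e^{2U})}{2\cosh U}\ge0 .
\]
Put $\En_f(\sigma)=2\sum_{i,Q}c_{i,Q}I_f(\sigma,Q_i)$, where the $c_{i,Q}$ are the coefficients of $\mathcal L_i$. By~\eqref{eq:If}, pointwise linear inequalities among the $f^\circ$ pass to the $\En_f$. The function $f_s(x)=(1-x^{1-s})/(s(1-s))$ has $f_s^\circ=\ell_s$ and $\En_{f_s}=\En_s$. When $V$ is also unitary, we write
\[
\sigma'=V\sigma V,\qquad\bar\sigma=\tfrac12(\sigma+\sigma'),\qquad J(\sigma,V)=\ln2+S(\sigma)-S(\bar\sigma).
\]

\begin{lemma}[Reduction to two states]
\label{lem:tensor}
Let $f$ be operator convex with $f(1)=0$, and let $b\ge0$. Suppose that $I_f(\sigma,V)+bJ(\sigma,V)\ge a$ for all positive definite states $\sigma$ and Hermitian unitaries $V$, in every dimension. Then $\En_f(\sigma)+bS(\sigma)\ge na$ for every positive definite $n$-qubit state.
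\end{lemma}

\textit{Proof sketch.} Measure one qubit along an axis with equally likely outcomes, and induct. The choice of such an axis goes back to King's additivity proof~\cite{kingadd}.

\begin{lemma}[A classical model for two states]
\label{lem:classical}
Let $\pi'_U$ be $\pi_U$ with its entries exchanged. For $\sigma$ and $V$ as in Lemma~\ref{lem:tensor}, there is a bounded random variable $U\ge0$ such that, for all real $x,y$ and $0\le\eta\le1$,
\begin{align}
\norm{x\sigma+y\sigma'}_1&=\E\norm{x\pi_U+y\pi'_U}_1,\label{eq:tn}\\
D\bigl(\sigma\|(1-\eta)\sigma'+\eta\sigma\bigr)&=\E\,\Psi_\eta(U),\qquad
\Psi_\eta(U):=D\bigl(\pi_U\|(1-\eta)\pi'_U+\eta\pi_U\bigr).\label{eq:re}
\end{align}
In particular, $J(\sigma,V)=\E H(U)$.
\end{lemma}

This lemma is a direct consequence of Frenkel's integral formula~\cite{frenkel,ht}.

\textit{Proof sketch of Theorem~\ref{thm:weight}.} We compare all norms of order $1\le\alpha\le1+w$ at once with those of a product state that depolarizes slightly more slowly than an idle qubit. At a maximal violation, the derivative in $\alpha$ supplies the entropy hypothesis of Proposition~\ref{prop:lsi}. The derivative in time then contradicts its conclusion.

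\section*{Supplementary Information}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Note~1 proves the entropy inequality, Note~2 the bound on Fourier weight, and Note~3 the generalization bounds.

\subsection*{Supplementary Note 1. Proof of the entropy inequality}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
We induct on $n$, the case $n=0$ being trivial. By~\eqref{eq:If}, the map $z\mapsto I_f(\sigma,z_1X_1+z_2Y_1+z_3Z_1)$ is a positive semidefinite quadratic form on $\mathbb R^3$. Let $e_1\ge e_2\ge e_3\ge0$ be its eigenvalues, and let $c_1\ge c_2\ge c_3$ be the coefficients of $\mathcal L_1$. The trace of a product of symmetric matrices is at least the sum of products of their oppositely ordered eigenvalues. Therefore
\[
2\sum_Qc_{1,Q}I_f(\sigma,Q_1)\ge2(c_3e_1+c_2e_2+c_1e_3)\ge2(c_2+c_3)e_2\ge e_2 .
\]
The plane spanned by the eigenvectors for $e_2$ and $e_3$ contains a unit vector orthogonal to the Bloch vector of qubit~1. It defines a Hermitian unitary $V$ on that qubit with $\Tr\sigma V=0$ and $I_f(\sigma,V)\le e_2$.

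In the eigenbasis of $V$ we have $\bar\sigma=\frac12\sum_\pm|\pm\rangle\langle\pm|\otimes\sigma_\pm$, where $\sigma_\pm$ are positive definite states of the other qubits. Hence
\[
S(\sigma)=J(\sigma,V)+\tfrac12\sum_\pm S(\sigma_\pm).
\]
For $i\ge2$, the quantity $I_f(\sigma,Q_i)$ is the Petz $f$-divergence between $Q_i\sigma Q_i$ and $\sigma$. For operator convex $f$, it does not increase when one channel is applied to both states~\cite{petz}. The channel $\sigma\mapsto\bar\sigma$ commutes with conjugation by $Q_i$, so
\[
I_f(\sigma,Q_i)\ge I_f(\bar\sigma,Q_i)=\tfrac12\sum_\pm I_f(\sigma_\pm,Q_i).
\]
Adding these relations and using the induction hypothesis gives
\[
\En_f(\sigma)+bS(\sigma)\ge I_f(\sigma,V)+bJ(\sigma,V)+\tfrac12\sum_\pm\bigl[\En_f(\sigma_\pm)+bS(\sigma_\pm)\bigr]\ge na.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
The function $\psi(z)=\norm{z\bar\sigma+(\sigma-\sigma')/2}_1$ is convex. Conjugation by $V$ shows that it is even. Since $\sigma>0$, it equals $|z|$ for $|z|\ge z_0$, for some $z_0<1$. Thus $\psi''/2$ is the law of a symmetric random variable $M\in[-z_0,z_0]$, and $\psi(z)=\E|z+M|$. By homogeneity,
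\[
\norm{x\sigma+y\sigma'}_1=\E|x(1+M)+y(1-M)|,
\]
which is~\eqref{eq:tn} with $U=\artanh|M|$. Frenkel's formula, in the form of~\cite[Corollary~2.3]{ht}, states that
\[
D(\rho\|\rho')=\int_1^\infty\Bigl(\frac{\Tr(\rho-t\rho')_+}t+\frac{\Tr(\rho'-t\rho)_+}{t^2}\Bigr)dt
\]
for states $\rho,\rho'$. As $\Tr G_+=(\norm G_1+\Tr G)/2$, equation~\eqref{eq:tn} implies~\eqref{eq:re}. For the last claim take $\eta=1/2$ and use $D(\sigma\|\bar\sigma)=S(\bar\sigma)-S(\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lsi}]
Write $\delta=1-s$. We use the bound
\begin{equation}
H(u)=\ln(1+e^{-2u})+\frac{2u}{1+e^{2u}}\le(1+2u)e^{-2u}
\label{eq:Hbound}
\end{equation}
and the expansion
\begin{equation}
\ell_s(U)=\frac1{s\delta}\Bigl(1-\frac{\cosh((2s-1)U)}{\cosh U}\Bigr)
=\frac4{\cosh U}\sum_{k\ge1}\frac{U^{2k}}{(2k)!}\sum_{j=0}^{k-1}(2s-1)^{2j}.
\label{eq:series}
\end{equation}
The series is also valid at $s=1$. These formulas show that $\ell_s(U)$ increases with $U$ and with $s\in[1/2,1]$. The first branch of~\eqref{eq:lsi} is at least $3/4$ for $u^2\le3$, and the second for $u^2\ge3$.

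\medskip\noindent\textbf{First branch.}
For the depolarizing generator, \cite[Theorem~2]{beigi} states that $\Tr[\sqrt\sigma\,\Gen(\sqrt\sigma)]\ge\frac n2(1-\sech u)$ when $S(\sigma)=nH(u)$. By monotonicity this also holds when $S(\sigma)\le nH(u)$. Every admissible $\Gen$ dominates the depolarizing generator as a quadratic form, because both are diagonal on Pauli strings. Hence
\begin{equation}
\En_s(\sigma)\ge\En_{1/2}(\sigma)\ge n\ell_{1/2}(u),
\qquad
\frac{\ell_{1/2}(u)}{\ell_s(u)}\ge\frac{\ell_{1/2}(u)}{\ell_1(u)}=\frac{\tanh(u/2)}{u/2}\ge1-\frac{u^2}{12}.
\label{eq:first}
\end{equation}

\medskip\noindent\textbf{Second branch.}
For $u^2\le3$ it follows from the first, so let $u^2\ge3$.

We begin with a lower bound on $J$ for an arbitrary pair $(\sigma,V)$. For positive $x,y$ with $x+y=1$,
\[
\int_0^\infty\frac{\min\{x,ty\}}{t(1+t)}\,dt=-x\ln x-y\ln y .
\]
Lemma~\ref{lem:classical} therefore gives
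\[
J(\sigma,V)=\frac12\int_0^\infty\frac{\mathrm{err}(t)}{t(1+t)}\,dt,
\qquad
\mathrm{err}(t):=\tfrac12\bigl(1+t-\norm{\sigma-t\sigma'}_1\bigr).
\]
Let $\Pi$ project onto the negative part of $\sigma-t\sigma'$, so that $\mathrm{err}(t)=\Tr\sigma\Pi+t\Tr\sigma'(1-\Pi)$. Expanding in both eigenbases as in~\cite{ns} and applying Cauchy--Schwarz,
\[
\mathrm{err}(t)=\sum_{j,k}\Bigl(\sigma_j|(\Pi V)_{jk}|^2+t\sigma_k|(V-\Pi V)_{jk}|^2\Bigr)
\ge\sum_{j,k}|V_{jk}|^2\frac{t\sigma_j\sigma_k}{\sigma_j+t\sigma_k}.
\]
Since $\int_0^\infty\frac{dt}{(x+ty)(1+t)}=\frac{\ln(x/y)}{x-y}$, integration yields
\begin{equation}
J(\sigma,V)\ge\sum_{j,k}|V_{jk}|^2\,\frac{\sigma_j+\sigma_k}2\,\widetilde H(U_{jk}),
\qquad\widetilde H(U):=\frac U{\sinh2U},
\label{eq:J}
\end{equation}
with $\widetilde H(0)=1/2$. These weights are the ones in~\eqref{eq:If}, and they sum to one.

Next, $\ell_s$ is a convex decreasing function of $\widetilde H$. To see this, put $y=\sech U$. The map $G:\cosh U\mapsto\cosh((2s-1)U)$ is concave, since its derivative $(2s-1)\sinh((2s-1)U)/\sinh U$ is nonincreasing. Its perspective $yG(1/y)$ is then concave, so $\ell_s=(1-yG(1/y))/(s\delta)$ is convex and decreasing in $y$. On the other hand,
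\[
\widetilde H(U)=\frac12\int_0^\infty\frac{y^2}{1+y\cosh t}\,dt
\]
is convex and increasing in $y$. So $y$ is concave in $\widetilde H$, and the claim follows.

Consequently, for each $v>0$ there is $b\ge0$ such that $\ell_s+b\widetilde H$ is minimal at $v$. By~\eqref{eq:If} and~\eqref{eq:J}, Lemma~\ref{lem:tensor} applies to the operator convex function $f_s$ with $a=\ell_s(v)+b\widetilde H(v)$. It gives $\En_s(\sigma)\ge n\ell_s(v)$ whenever $\widetilde H(v)\ge H(u)$.

Take $v^2=u^2-3/4$ and $x=2(u-v)$. Then $x(x+4v)=3$ and $v\ge3/2$, so $x\le1/2$. Hence
\[
\frac{1+2u}{2v}=1+\frac{2x(1+x)}{3-x^2}\le1+x+\frac{x^2}2\le e^x ,
\]
where the first inequality is equivalent to $x/2+x^2+x^3/2\le1$. With~\eqref{eq:Hbound} this gives $H(u)\le2ve^{-2v}\le\widetilde H(v)$.

Finally, the inequality $z\coth z\le1+z\tanh z$ implies
\[
U(\ln\ell_s)'(U)=sU\coth(sU)+\delta U\coth(\delta U)-U\tanh U\le2 .
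\]
Thus $\ell_s(v)\ge(v/u)^2\ell_s(u)$, which is the second branch.

\medskip\noindent\textbf{Third branch.}
The form of order one is unbounded, so it cannot be compared directly with $\En_s$. We replace it by the forms of the operator convex functions
\[
g_\zeta(x)=\ln\frac{1+\zeta}{x+\zeta},\qquad0<\zeta\le\tfrac14,
\]
and then average over the cutoff $\zeta$.

\emph{Step 1: a scalar inequality.} The ratio $-\ell_1'(U)/H'(U)=2+\sinh(2U)/U$ is increasing. Let $b$ be its value at $u$. Then $\ell_1+bH$ is minimal at $u$. By~\eqref{eq:Hbound},
\[
bH(u)\le2\ln2+(1+2u)\frac{1-e^{-4u}}{2u}<5<6\tanh3\le\ell_1(u+3)-\ell_1(u).
\]
Since $(1-\eta)\pi'_U+\eta\pi_U\le(1+\eta e^{2U})\pi'_U$, we have $\Psi_\eta(U)\ge\ell_1(U)-\eta e^{2U}$. Also $\Psi_\eta$ is nondecreasing, by data processing under a binary symmetric channel. Treating $U\le u+3$ and $U>u+3$ separately, we get
\begin{equation}
\Psi_\eta(U)+bH(U)\ge\ell_1(u)+bH(u)-\eta e^{2u+6}\qquad\text{for all }U\ge0.
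\label{eq:scalar}
\end{equation}

\emph{Step 2: the truncated form.} For an arbitrary pair $(\sigma,V)$ let $\eta=\sqrt\zeta$ and $G=\sigma'+\eta\sigma$. For each eigenvalue $\sigma_j$, operator monotonicity gives
\[
\ln(\sigma'+\zeta\sigma_jI)\le\ln(G+\zeta\sigma_jI)\le\ln G+\zeta\sigma_jG^{-1}\le\ln G+\frac\zeta\eta\,\sigma_j\sigma^{-1}.
\]
Take the expectation in the $j$th eigenvector of $\sigma$, multiply by $\sigma_j$ and sum over $j$. This yields
\[
\Tr\sigma(\ln\sigma-\ln G)\le-\sum_{j,k}|V_{jk}|^2\sigma_j\ln\Bigl(\frac{\sigma_k}{\sigma_j}+\zeta\Bigr)+\eta\le I_{g_\zeta}(\sigma,V)+\eta .
\]
Because $(1-\eta)\sigma'+\eta\sigma\ge(1-\eta)G$ and $-\ln(1-\eta)\le2\eta$, the left side of~\eqref{eq:re} is at most $I_{g_\zeta}(\sigma,V)+3\eta$. Averaging~\eqref{eq:scalar} with Lemma~\ref{lem:classical} now gives
\[
I_{g_\zeta}(\sigma,V)+bJ(\sigma,V)\ge\ell_1(u)+bH(u)-e^{2u+7}\sqrt\zeta .
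\]
By Lemma~\ref{lem:tensor}, the state in the proposition satisfies
\begin{equation}
\En_{g_\zeta}(\sigma)\ge n\bigl(\ell_1(u)-e^{2u+7}\sqrt\zeta\bigr).
\label{eq:trunc}
\end{equation}

\emph{Step 3: a random cutoff.} Put $\Gamma=4u+14+6\ln\coth u$ and $\zeta_0=e^{-\Gamma}$. From $\ln\coth u\le1/u$ we obtain
\begin{equation}
\Gamma\min\{1,u^2\}\le24u .
\label{eq:Gamma}
\end{equation}
If $\delta\Gamma>1$, the relative loss in~\eqref{eq:first} is at most $\min\{1,u^2\}\le24\delta u$, and we are done. So assume $\delta\Gamma\le1$. In particular $s\ge3/4$.

Let $\zeta$ be random with $\Pr(\zeta\le t)=\min\{1,(t/\zeta_0)^\delta\}$, and let $g=\E g_\zeta$. Then $\E\sqrt\zeta\le2\delta\sqrt{\zeta_0}$. Also $\ell_s(u)\ge\ell_{1/2}(u)=4(1-\sech u)\ge2\tanh^2u$. Hence~\eqref{eq:trunc} gives
\begin{equation}
\En_g(\sigma)\ge n\bigl(\ell_1(u)-2\delta\tanh^3u\bigr)\ge n\ell_s(u)(1-\delta u).
\label{eq:avg}
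\end{equation}
The convex functions $k_t(x)=\frac1{t+x}-\frac1{t+1}$ have $k_t^\circ\ge0$, and
\[
g=\int_0^\infty\!\min\{1,(t/\zeta_0)^\delta\}\,k_t\,dt,\qquad
-\ln=\int_0^\infty\! k_t\,dt,\qquad
f_s=\frac{\sin\pi\delta}{\pi s\delta}\int_0^\infty\! t^\delta k_t\,dt .
\]
Since $(-\ln)^\circ=\ell_1$ and $\sin\pi\delta\ge\pi s\delta$, it follows that $g^\circ\le\min\{\ell_1,\ e^{\delta\Gamma}\ell_s\}$.

\emph{Step 4: comparison with $\En_s$.} We claim that, for some absolute $K_2$,
\begin{equation}
g^\circ\le\ell_s+\varrho\,(\ell_s-\ell_{1/2})\quad\text{on }[0,\infty),\qquad\varrho=K_2\delta\Gamma .
\label{eq:combine}
\end{equation}
For $U\le1$, use~\eqref{eq:series} with $1-(2s-1)^{2j}\le4j\delta$ and $(2s-1)^2\ge1/4$. It gives $g^\circ-\ell_s\le\ell_1-\ell_s=O(\delta U^4)$ and $\ell_s-\ell_{1/2}\ge U^4/(24\cosh1)$. For $U\ge1$ we have $g^\circ-\ell_s\le2\delta\Gamma\ell_s$. In this range $\ell_{1/2}/\ell_s\le\ell_{1/2}/\ell_{3/4}$. The last ratio is continuous, is less than one, and tends to $3/4$ at infinity, so $\ell_s=O(\ell_s-\ell_{1/2})$. This proves~\eqref{eq:combine}.

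Combining~\eqref{eq:combine} with~\eqref{eq:avg} and~\eqref{eq:first},
\[
(1+\varrho)\En_s(\sigma)\ge\En_g(\sigma)+\varrho\,\En_{1/2}(\sigma)
\ge n\ell_s(u)\bigl(1+\varrho-\delta u-\varrho\min\{1,u^2\}\bigr).
\]
By~\eqref{eq:Gamma}, the third branch holds with $K_0=24(1+K_2)$.
\end{proof}

\subsection*{Supplementary Note 2. Proof of the Fourier weight bound}

Let $\norm\cdot_{L^\alpha}$ denote norms with respect to the uniform measure or the normalized trace. Let $T$ be the operator that multiplies $\chi_A$ by $w^{|A|/2}$. Then $W_q(w)=\norm{T(2^nq)}_{L^2}^2$.

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
The case $x=1$ follows from $|\widehat q(A)|\le1$. For $x<1$, differentiation gives
\begin{equation}
\frac d{dx}\ln\norm{\pi_{\artanh x}}_\alpha=\frac y{1+xy},
\qquad y=\tanh\bigl((\alpha-1)\artanh x\bigr).
\label{eq:derivative}
\end{equation}
Choose $\alpha=1+\artanh(wx)/\artanh x$, so that $y=wx$. Convexity of $\artanh$ on $[0,1)$ gives $1<\alpha\le1+w\le2$. On one bit, with $\chi=\pm1$, the function
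\[
F(z)=\norm{1+\sqrt z\,\chi}_{L^\alpha}^2=\Bigl(\sum_{k\ge0}\binom\alpha{2k}z^k\Bigr)^{2/\alpha}
\]
is convex on $[0,1]$, because the coefficients are nonnegative and $2/\alpha\ge1$. By~\eqref{eq:derivative}, $(\ln F)'(x^2)=w/(1+wx^2)$. The tangent line at $x^2$ therefore gives
\[
1+wz\le M^2F(z),\qquad M^2:=\frac{1+wx^2}{F(x^2)} .
\]
This says that $\norm{Tf}_{L^2}\le M\norm f_{L^\alpha}$ for every nonnegative $f$ on one bit. Since $T$ preserves nonnegativity and $\alpha\le2$, the standard induction with Minkowski's inequality~\cite{odonnell} gives the same bound on $n$ bits with constant $M^n$. The hypothesis reads $\norm{2^nq}_{L^\alpha}^2\le F(x^2)^n$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
We may assume $\lambda<1$. Unital channels, including measurement in the computational basis, do not increase any Schatten norm.

\medskip\noindent\textbf{The branch $\sqrt{2\ln2}\,\lambda$.}
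By~\cite[Theorem~1]{kinghc}, a noise layer of duration $t$ is a contraction from $L^{1+ze^{-2t}}$ to $L^{1+z}$ for every $z>0$. Applying this to each layer gives
\begin{equation}
\norm{2^nq}_{L^{1+w}}\le\norm{2^n\rho_0}_{L^{1+w\lambda^2}}\le2^{nw\lambda^2/(1+w\lambda^2)} .
\label{eq:king}
\end{equation}
Classical hypercontractivity~\cite{odonnell} gives $W_q(w)\le\norm{2^nq}_{L^{1+w}}^2$. We also have
\begin{equation}
e^{cz/(1+z)}\le1+cz\qquad(z\ge0,\ 0\le c\le2),
\label{eq:concave}
\end{equation}
because the left side is concave in $z$. With $c=2\ln2$ and $z=w\lambda^2$, we obtain $W_q(w)\le(1+(2\ln2)w\lambda^2)^n$.

\medskip\noindent\textbf{The comparison state.}
For $x=\tanh v\in(0,1)$ let
\[
\Theta(x)=\max\Bigl\{\frac34,\ 1-\frac3{4v^2},\ 1-K_0wv\Bigr\}.
\]
Define $x_t=\tanh v_t$ by $t=\int_{x_t}^1\frac{dx}{x\Theta(x)}$. Then $x_0=1$, and $\dot x_t=-\Theta(x_t)x_t$ for $t>0$. Let $x_\ast$ be the value at $t=\ln(1/\lambda)$. Since $\Theta\le1$, we have $x_\ast\ge\lambda$. Hence $\Theta\ge\vartheta$ along the whole path, and $x_\ast\le\lambda^\vartheta$. Moreover,
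\[
\ln\frac{x_\ast}\lambda=\int_{x_\ast}^1\frac{1-\Theta(x)}{\Theta(x)}\,\frac{dx}x
\le\frac43K_0w\int_0^1\frac{\artanh x}x\,dx=\frac{\pi^2}6K_0w .
\]
So $x_\ast\le e^{K_1w}\lambda$ with $K_1=2K_0$. By Lemma~\ref{lem:norms}, it remains to show that the state $\rho_t$ after noise of total duration $t$ satisfies
\begin{equation}
\norm{\rho_t}_\alpha\le\norm{\pi_{v_t}}_\alpha^n\qquad\text{for all }1\le\alpha\le1+w .
\label{eq:invariant}
\end{equation}

\medskip\noindent\textbf{The maximum principle.}
Inequality~\eqref{eq:invariant} holds at $t=0$, where the right side is one, and it is preserved by unital channels. Suppose it holds at the start of a noise layer that occupies the interval $[t_0,t_1]$. Put
\[
F(t,\alpha)=\ln\norm{\rho_t}_\alpha-n\ln\norm{\pi_{v_t}}_\alpha .
\]
This function is continuous on $[t_0,t_1]\times[1,1+w]$. Each $\mathcal L_i$ has at least two positive coefficients, so after any positive time every Pauli string has been applied with positive probability. For $t>t_0$ the state $\rho_t$ is therefore positive definite, and $F$ is continuously differentiable.

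Suppose $F$ is positive somewhere. For small $\eta>0$, the function $F-\eta(t-t_0)$ then has a positive maximum at some point $(t,\alpha)$. Since $F(t_0,\cdot)\le0$ and $F(\cdot,1)=0$, this point has $t>t_0$ and $\alpha>1$. Both variables can be decreased within the rectangle, so
\[
\partial_\alpha F\ge0,\qquad\partial_tF\ge\eta .
\]
Put $\sigma=\rho_t^\alpha/\Tr\rho_t^\alpha$, $s=1/\alpha$ and $u=\alpha v_t$. Direct differentiation, with~\eqref{eq:derivative} for the comparison state, gives
\[
\partial_\alpha F=\frac{nH(u)-S(\sigma)}{\alpha^2},
\qquad
\partial_tF=-\frac{s(1-s)}2\Bigl(\En_s(\sigma)-n\,\Theta(x_t)\,\ell_s(u)\Bigr).
\]
The first identity shows that $S(\sigma)\le nH(u)$. We have $u\ge v_t$ and $(1-s)u=(\alpha-1)v_t\le wv_t$, so the maximum in~\eqref{eq:lsi} is at least $\Theta(x_t)$. Proposition~\ref{prop:lsi} now gives $\partial_tF\le0$, a contradiction. This proves~\eqref{eq:invariant}.
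\end{proof}

\subsection*{Supplementary Note 3. Proofs of the generalization bounds}

\begin{proof}[Proof of Lemma~\ref{lem:complexity}]
(a) Put $Z_A=(P_m-P)\chi_A$, so that $\E Z_A^2\le1/m$. By Cauchy--Schwarz,
\[
|(P_m-P)h_q|=\Bigl|\sum_{A}\widehat\phi(A)\widehat q(A)Z_A\Bigr|
\le\Bigl(\sum_Aa_A\widehat q(A)^2\Bigr)^{1/2}\Bigl(\sum_A\frac{\widehat\phi(A)^2}{a_A}Z_A^2\Bigr)^{1/2}.
\]
Take the supremum over $q$ and apply Jensen's inequality. The same inequality with $\chi_A(x)$ in place of $Z_A$ gives the pointwise bound.

(b) Let $(\xi_1,\dots,\xi_n)\sim q$, and let $D_i\ge0$ be $\ln2$ minus the conditional entropy of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. Then $\sum_iD_i=D(q\|\unif)$. Conditioning on fewer bits increases entropy, so the marginal of $q$ on $A$ has relative entropy at most $\sum_{i\in A}D_i$ to the uniform distribution, as in Shearer's lemma. Pinsker's inequality gives $\widehat q(A)^2\le2\sum_{i\in A}D_i$ for $A\ne\varnothing$. Hence
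\[
\sum_{A\ne\varnothing}\widehat\phi(A)\widehat q(A)^2\le2\iota\,D(q\|\unif).
\]
Now use (a) with $a_A=\widehat\phi(A)$.

(c) It suffices to treat one Gaussian. With $a_A=w^{|A|}$, part (a) gives
\begin{equation}
B=(1+r)^{-n}\Bigl(\sup_qW_q(w)-1\Bigr)^{1/2}\Bigl((1+r^2/w)^n-1\Bigr)^{1/2}.
\label{eq:B}
\end{equation}
If $r\le x$, the choice $w=r/x$ gives $B\le\Lambda_r(x)$. If $r>x$, take $w=1$. Convexity gives $(1+x^2)^n-1\le(x/r)^2((1+r^2)^n-1)$, so $B\le(x/r)\Lambda_r(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound.} Fix a component of the mixture and put $\xi=r\sqrt n$. Then $\xi\le\sqrt n/(4\tau^2)\le1/4$. It suffices to bound the complexity for this component by $(1+O(\xi))\Lambda_r(\lambda)$. By Theorem~\ref{thm:weight},
\[
W_q(w)\le(1+cw\lambda^2)^n,\qquad c=e^{2K_1w}=1+O(w).
\]

Suppose $\lambda\ge n^{-1/2}$, and take $w=r/\lambda\le\xi$. Then $w\lambda^2=r^2/w=r\lambda$, and
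\[
(1+cr\lambda)^n-1=\int_0^{r\lambda}nc\,(1+cy)^{n-1}dy\le c\,e^{nr\lambda(c-1)}\bigl((1+r\lambda)^n-1\bigr).
\]
Since $nr\lambda(c-1)=O(nr^2)=O(\xi^2)$, equation~\eqref{eq:B} gives the claim.

Suppose $\lambda<n^{-1/2}$, and take $w=\xi$. Then $ncw\lambda^2=O(\xi)$ and $nr^2/w=\xi$. Using $(1+y)^n-1\le nye^{ny}$ in both factors of~\eqref{eq:B},
\[
B\le(1+O(\xi))\frac{nr\lambda}{(1+r)^n}\le(1+O(\xi))\Lambda_r(\lambda).
\]

\medskip\noindent\textbf{Lower bound.}
For $z\in\{0,1\}^n$, let $q_z$ be the law of $z$ after each bit is flipped independently with probability $(1-\lambda)/2$. It is the output of the basis state $|z\rangle$ under depolarizing noise of duration $\ln(1/\lambda)$.

It is also an output of the layered ansatz described after Theorem~\ref{thm:main}. Hadamard gates commute with depolarizing noise and turn each CNOT into a CZ. The state then stays diagonal, so the CZ gates act trivially.

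The witness of $q_z$ is
\[
h_z(x)=\sum_A\widehat\phi(A)\lambda^{|A|}\chi_A(x\oplus z).
\]
We may assume $\Lambda(\lambda)>0$. The function $h_0$ has mean $\widehat\phi(\varnothing)$ over the cube, and $h_0(0)=\widehat\phi(\varnothing)+\Lambda(\lambda)$. So some $z\ne0$ has $G:=h_0(0)-h_0(z)\ge\Lambda(\lambda)$.

Let the target be uniform on $\{0,z\}$. Let $Y$ be the fraction of training strings equal to $0$ minus the fraction equal to $z$. Then
\[
(P_m-P)h_0=GY/2,\qquad(P_m-P)h_z=-GY/2 .
\]
Let the algorithm return $q_0$ if $Y\ge0$ and $q_z$ otherwise, which minimizes the MMD to the training set over these two circuits. By~\eqref{eq:gap}, $\Delta(m)=G\,\E|Y|$. The variable $Y$ is the mean of $m$ independent uniform signs, so the sharp Khintchine inequality~\cite{szarek} gives $\E|Y|\ge1/\sqrt{2m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
The Gaussian bound follows from Theorem~\ref{thm:weight} and Lemma~\ref{lem:complexity}(c). For a general kernel, take logarithms in~\eqref{eq:king}, divide by $w$ and let $w\to0$. This gives $D(q\|\unif)\le n\lambda^2\ln2$, and Lemma~\ref{lem:complexity}(b) applies.
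\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hp}]
The proofs above bound the complexity of the reachable distributions by $B$. Changing one training string therefore changes $\sup_q|(P_m-P)h_q|$ by at most $2B/m$. By McDiarmid's inequality, this supremum is at most $B(1+\sqrt{2\ln(2/\beta)})/\sqrt m$ with probability at least $1-\beta/2$.

As in~\cite{ngo}, $R-\widehat R$ is the sum of $2(P_m-P)h_{q_{\hat\theta}}$ and two centred terms. The first is the deviation of the target--target U-statistic, whose kernel lies in $[0,1]$. The second, given the training run, is a function of the $N$ fresh samples with differences at most $4/N$. By the inequalities of Hoeffding and McDiarmid, each exceeds its stated bound with probability at most $\beta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:white}]
Write $q_\theta=(1-\gamma)q^0_\theta+\gamma\,\unif+e_\theta$, where $e_\theta$ is a signed measure. The uniform part has a constant witness and does not contribute to~\eqref{eq:gap}. By~\eqref{eq:scr}, $\sum_A\widehat\phi(A)\widehat e_\theta(A)^2\le\varepsilon_{\rm Pauli}^2$. The proof of Lemma~\ref{lem:complexity}(a), with $a_A=\widehat\phi(A)$, bounds the contribution of $e_\theta$ to $|\Delta(m)|$ by $2\varepsilon_{\rm Pauli}/\sqrt m$.

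It remains to bound the complexity of the noiseless outputs $q=q_\theta^0$. Lemma~\ref{lem:complexity}(a) gives the two branches of $\Lambda_C$, using $a_A=1$ with Parseval's identity and $a_A=\widehat\phi(A)$ with $|\widehat q(A)|\le1$. Jensen's inequality gives $D(q\|\unif)\le\ln C$, so part (b) yields $\sqrt{2\iota\Lambda(1)\ln C}$.

For a Gaussian mixture, hypercontractivity and interpolation between $L^1$ and $L^2$ give
\[
W_q(w)\le\norm{2^nq}_{L^{1+w}}^2\le C^{2w/(1+w)}\qquad(0<w\le1).
\]
If $c=2(\ln C)/n\le1$, this is at most $(1+cw)^n$ by~\eqref{eq:concave}. Otherwise we use $W_q(w)\le(1+w)^n$. Part (c) of the lemma completes the upper bound.

For the lower bound, use the distributions $q_z$ from the proof of Theorem~\ref{thm:main}, with $\lambda$ replaced by $x=\sqrt{(\ln C)/n}<1$, as the noiseless outputs. One-qubit rotations prepare them, and $2^n\sum_yq_z(y)^2=(1+x^2)^n\le C$. White noise multiplies their nonconstant moments by $1-\gamma$. The same choice of target and algorithm gives $\Delta(m)\ge(1-\gamma)\Lambda(x)/\sqrt{2m}$.
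\end{proof}

\end{document}
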